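# Minimax Rates for Differentially Private Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In private meta-learning, task-owners jointly learn an initialization for future tasks while hiding their records from the meta-learner. The guarantee of Li, Khodak, Caldas and Talwalkar for this problem requires smoothness and quadratic growth, and its privacy cost does not shrink with the number of tasks. We remove both assumptions and make this cost vanish. For convex Lipschitz losses in $d$ dimensions, with $T$ tasks of $m$ samples whose optima have variance $V^2$, we obtain excess transfer risk
$$O\Big(\frac V{\sqrt m}+\frac1{\sqrt{mT}}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon m\sqrt T}\Big),$$
using one message per task and no knowledge of $V$. Under quadratic growth, a tuned variant replaces the last two terms by their squares. Lower bounds for all interactive protocols determine the minimax rate, up to universal constants under concentrated differential privacy and up to the dependence on $\log(1/\delta)$ under approximate differential privacy. We also improve the known rate for protecting whole tasks when the meta-learner is trusted.

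## 1 Introduction

Meta-learning uses many related tasks to reduce the data needed for a new one. In parameter transfer, the shared knowledge is an initialization $\phi$, learned from models that task-owners fit to their own data. Since those models can reveal individual records, Li et al. (2020) introduced *task-global* differential privacy (DP), which requires everything an owner sends to be private with respect to each of its records.

Their main theorem concerns smooth convex losses on a domain of diameter $D$, with population risks that have $\alpha$-quadratic growth. It bounds the excess risk of online gradient descent (OGD) on a new task, started from the learned initialization, by
$$\tilde O\left(\frac V{\sqrt m}+\frac{\alpha D^2}T+\frac1\alpha\max\Big\{\frac{d\log\frac1\delta}{\varepsilon^2m^2},\frac1m\Big\}\right).\tag{1}$$
The last term does not depend on $T$. Under quadratic growth a new task can reach risk $O(1/(\alpha m))$ by itself, so (1) never improves on the best single-task rate. This leaves open how much private collaboration can help.

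We answer this question in the same privacy model and with the same measure of task similarity. Our contributions are:

1. We give an algorithm that needs neither smoothness nor quadratic growth, and that learns the test-time step size along with the initialization. Its guarantee implies (1), and every term except $V/\sqrt m$ vanishes as $T$ grows.
2. Under quadratic growth, we remove the second term of (1) and divide the third by $T$.
3. We prove matching lower bounds, which allow arbitrary interaction and arbitrary test-time learners.
4. For task-level privacy with a trusted meta-learner, we improve the $T$-dependent terms of Zhou and Bassily (2022) by a factor of $\sqrt{m/\log T}$ when $m\ge\log T$. This is optimal up to logarithms.

### 1.1 Related Work

**Convex Meta-Learning.** Denevi et al. (2019) learn the center of a quadratic regularizer and obtain the non-private rate $V/\sqrt m+1/\sqrt T$. We use their meta-gradient. Khodak et al. (2019) learn an initialization and a step size together by minimizing regret upper bounds, an approach we also follow. Their faster rates in $T$ measure similarity through the best parameters in hindsight. Denevi et al. (2020) give a tuning-free method with faster rates on the training tasks and standard rates on new ones. Chen et al. (2023) find the non-private minimax rate of personalization for smooth, strongly convex losses.

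**Private Meta-Learning and Personalization.** Zhou and Bassily (2022) drop smoothness and quadratic growth in a different model, where a trusted meta-learner protects whole tasks. Their rate is $V/\sqrt m+1/\sqrt T+\sqrt{d\log(1/\delta)}/(\varepsilon T)$. Bietti et al. (2022) and Aliakbarpour et al. (2024) also assume a trusted curator. Without one, Liu et al. (2022) analyze personalized mean estimation, and Li, Tian, Feng and Yu (2024) give minimax rates for transfer in mean estimation and linear regression.

**Private Learning of a Single Model.** Task-global DP is also called inter-silo record-level DP. Lowy and Razaviyayn (2023) and Gao et al. (2024) show that the optimal rate for learning one shared model under it is $1/\sqrt{mT}+\sqrt d/(\varepsilon m\sqrt T)$, up to logarithms. We instead compete with each task's own optimum. Related Fisher information lower bounds appear in Cai et al. (2024), Xue et al. (2024) and Auddy et al. (2026), and the privacy part of our lower bound adapts that method.

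## 2 Meta-Learning under Privacy Constraints

We first define the learning problem and then the privacy requirement.

### 2.1 Tasks and Transfer Risk

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D$ and Euclidean projection $\Pi$. A task $\mathcal P$ is a distribution over convex $G$-Lipschitz losses on $\Theta$, with population risk $\ell_{\mathcal P}$ and a chosen minimizer $\theta_{\mathcal P}$. Tasks $\mathcal P_1,\dots,\mathcal P_T$ are drawn independently from $\mathcal Q$. Owner $t$ holds a sample $S_t\sim\mathcal P_t^m$, and each loss is one record.

A test task $\mathcal P\sim\mathcal Q$ computes $\hat\theta$ from the meta-learner's output and $m$ samples of its own. As in Li et al. (2020), this step is local and non-private. The *excess transfer risk* is
$$\mathcal E=\mathbb E\big[\ell_{\mathcal P}(\hat\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})\big].$$

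With $\phi^*=\mathbb E\,\theta_{\mathcal P}$, we measure task similarity by a number $V\le D$ such that
$$\mathbb E\|\theta_{\mathcal P}-\phi^*\|^2\le V^2.\tag{2}$$
We describe curvature by constants $0\le\alpha\le\beta\le\infty$ such that every task satisfies
$$\frac\alpha2\|\theta-\theta_{\mathcal P}\|^2\le\ell_{\mathcal P}(\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})\le\frac\beta2\|\theta-\theta_{\mathcal P}\|^2\qquad\forall\,\theta\in\Theta.\tag{3}$$
The choice $\alpha=0,\ \beta=\infty$ imposes no assumption. The left inequality is quadratic growth. The right one holds, for example, if $\ell_{\mathcal P}$ is $\beta$-smooth and $\theta_{\mathcal P}$ is stationary. We use the conventions $1/0=\infty$ and $\infty\cdot0=0$.

### 2.2 Privacy Notions

A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on neighboring inputs satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$. It is $\rho$-zCDP if their Rényi divergence of every order $a>1$ is at most $\rho a$. We use three facts from Bun and Steinke (2016):

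- Adding $\mathcal N(0,\tau^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\tau^2)$-zCDP.
- $\rho$-zCDP implies $k^2\rho$-zCDP for groups of size $k$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Hence $\rho=\varepsilon^2/(8\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP whenever $\varepsilon\le\log(1/\delta)$.

In a *protocol*, each of finitely many messages is computed by one party from its own data, its own coins and the previous messages. A protocol is *task-global* private if its entire transcript is private under replacement of one record. In contrast, *task-level global* DP trusts the meta-learner and requires only its output to be private, under replacement of a whole sample $S_t$.

Throughout, we write
$$\sigma=\frac G{\sqrt m},\qquad \kappa=1+\frac d{\rho m},\qquad N=\frac T\kappa .$$
The quantity $N$ acts as the effective number of tasks.

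## 3 Optimal Private Parameter-Transfer

### 3.1 Algorithms

For a sample $S$ with empirical risk $\hat\ell_S$, let
$$\operatorname{prox}(S,\phi,\lambda)=\arg\min_{\theta\in\Theta}\ \hat\ell_S(\theta)+\frac\lambda2\|\theta-\phi\|^2 .$$
We assume that owners solve this strongly convex problem exactly. Both algorithms output a pair $(\hat\phi,\hat\lambda)$. The test task runs OGD from $\hat\phi$ with step size $1/(\hat\lambda m)$ and averages its iterates. Set $\tau^2=4G^2/(\rho m^2)$.

> **Algorithm 1** (does not use $V,\alpha,\beta$).
>
> Let $\lambda_-=\sigma/D$ and $\lambda_+=\lambda_-\sqrt{\max\{1,N\}}$. Start from any $\phi_1\in\Theta$ and $\lambda_1=\lambda_-$. For $t=1,\dots,T$:
>
> 1. Owner $t$ computes $g_t=\lambda_t\big(\phi_t-\operatorname{prox}(S_t,\phi_t,\lambda_t)\big)$.
> 2. It draws $(\xi_t,\zeta_t)\sim\mathcal N(0,\tau^2I_{d+1})$ and sends $\tilde g_t=g_t+\xi_t$ and $\tilde q_t=\|g_t\|^2/\lambda_t+2D\zeta_t$.
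> 3. The meta-learner sets
> $$\phi_{t+1}=\Pi\Big(\phi_t-\frac{\tilde g_t}{4\kappa\lambda_+}\Big),\qquad\lambda_{t+1}=\Pi_{[\lambda_-,\lambda_+]}\Big(\lambda_t-\frac{\tilde q_t-5\sigma^2/\lambda_t}{2\kappa D^2}\Big).$$
>
> Output $(\hat\phi,1/\hat\lambda)=\frac1T\sum_t(\phi_t,1/\lambda_t)$.

The second update weakens the regularization when tasks pull strongly away from $\phi_t$, and strengthens it otherwise.

Under quadratic growth we use a fixed schedule instead. It begins with a warm start modeled on the phased methods of Feldman et al. (2020) and Asi et al. (2021).

> **Algorithm 2** (uses $V,\alpha,\beta$).
>
> Replace $\alpha$ by $\min\{\alpha,\sigma/V\}$. Let $\Lambda=\sigma/V$ if $\sigma V<\beta V^2$, and $\Lambda=\infty$ otherwise.
>
> 1. Owner 1 takes disjoint blocks $B_0,\dots,B_J$ of $S_1$, with $|B_j|=2^j$ and $J$ as large as possible. With $\lambda_0=\alpha/7$ and any fixed $z_0\in\Theta$, it computes
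> $$z_{j+1}=\Pi\Big(\operatorname{prox}(B_j,z_j,\lambda_0)+\mathcal N\Big(0,\frac{2G^2}{\rho\lambda_0^24^j}I_d\Big)\Big)$$
> and sends $\phi_2=z_{J+1}$.
> 2. For $t=2,\dots,T$, let $\gamma_t=\frac8{\alpha(t+14)}$ and $\lambda_t=\min\{\Lambda,\max\{\alpha,\frac1{2\kappa\gamma_t}\}\}$. Owner $t$ sends $\tilde g_t$ as in Algorithm 1, and the meta-learner sets $\phi_{t+1}=\Pi(\phi_t-\gamma_t\tilde g_t)$.
>
> Output as $(\hat\phi,1/\hat\lambda)$ the average of $(\phi_t,1/\lambda_t)$ over $2\le t\le T$, with weights proportional to $t+13$.

### 3.2 Privacy Guarantees

Both algorithms are task-global $\rho$-zCDP. Fix the messages preceding task $t$. By Lemma A.1, replacing a record of $S_t$ changes $g_t$ by at most $2G/m$. Since $\|g_t\|\le\lambda_tD$, it also changes $\|g_t\|^2/(2D\lambda_t)$ by at most $2G/m$. The pair has squared sensitivity at most $8G^2/m^2$, so the message is $\rho$-zCDP. Later messages depend on $S_t$ only through this one.

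In the warm start, each record enters at most one step. That step is a $\rho$-zCDP Gaussian mechanism with sensitivity $2G/(\lambda_02^j)$.

### 3.3 Learning Guarantees

The analysis behind (1) treats each private model as an estimate of its task's optimum, so each model's error enters the bound in full. We use each message as an unbiased stochastic gradient, so the privacy noise averages out across tasks.

By itself this would leave a term $GD/\sqrt T$, because $\|g_t\|$ can be as large as $G$. Lemma A.3 supplies a negative multiple of $\|g_t\|^2$ that cancels the second-order terms of both updates, much as in optimistic rates for smooth losses (Srebro et al., 2010). This gains a further factor of $\sqrt m$. The proof of our main result is in Appendix A.

**Theorem 3.1.** *Suppose $\mathcal Q$ satisfies (2) and (3).*

*(a) Algorithm 1 is task-global $\rho$-zCDP and achieves*
$$\mathcal E\le\min\Big\{\frac{5GV}{\sqrt m},\frac{\beta V^2}2\Big\}+\frac{9GD}{\sqrt{m\max\{1,N\}}}.$$

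*(b) If $\alpha>0$ and $N>1$, Algorithm 2 is task-global $\rho$-zCDP and achieves*
$$\mathcal E=O\left(\min\Big\{\frac{GV}{\sqrt m},\beta V^2\Big\}+\frac{G^2}{\alpha T}\Big(\frac1m+\frac d{\rho m^2}\Big)\right).$$

All hidden constants in this paper are universal. Taking $\rho=\varepsilon^2/(8\log(1/\delta))$ gives the rates in the abstract. Part (a) already implies (1), without its logarithmic factor, because for every $\alpha>0$
$$\frac{2GD}{\sqrt{mN}}\le\frac{\alpha D^2}T+\frac{G^2}\alpha\Big(\frac1m+\frac d{\rho m^2}\Big).$$

To state the minimax rate, define
$$\Psi(R,n)=\min\Big\{\beta R^2,\ \frac{GR}{\sqrt n},\ \frac{G^2}{\alpha n}\Big\}.$$
Let $\mathfrak R$ be the infimum, over task-global $\rho$-zCDP protocols and test-time learners, of the supremum of $\mathcal E$ over all $\mathcal Q$ satisfying (2) and (3).

**Theorem 3.2.** *For every $\Theta$,*
$$\mathfrak R=O\big(\Psi(V,m)+\Psi(D,\,m(1+N))\big).$$
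*If $\Theta$ is a ball, $V\le D/2$ and $\alpha D\le G$, then $\mathfrak R$ is also at least a universal constant times this expression. The same lower bound, with $\rho=5\varepsilon^2$, holds for task-global $(\varepsilon,\delta)$-DP protocols with $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$.*

The proof is in Appendix B. The first term is the cost of learning a new task when $\phi^*$ is known. The second is the cost of learning one common optimum from $m(1+N)$ non-private samples. Thus the only effect of privacy on the rate is to replace $T$ by $N$. The condition $\alpha D\le G$ is mild, since (3) forces $\alpha D\le4G$.

Group privacy for zCDP gives the following corollary. It avoids the term cubic in $k$ that appears in the corresponding corollary of Li et al. (2020).

**Corollary 3.1.** *Theorem 3.1 holds with $\rho$-zCDP for groups of $k$ records if $\rho$ is replaced by $\rho/k^2$ in the algorithms and the bounds.*

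A similar gain of nearly $\sqrt m$ is available in the model of Zhou and Bassily (2022). It was known for users with identical or nearly identical distributions (Levy et al., 2021). We need only their optima to be close. The proof is in Appendix C.

**Theorem 3.3.** *Let $\varepsilon\le1$ and $0<\delta\le1/T^2$. Given $V$, there are a task-level global $(\varepsilon,\delta)$-DP algorithm and a test-time learner such that, for every $\mathcal Q$ satisfying (2),*
$$\mathcal E=O\left(\frac{GV}{\sqrt m}+GD\min\Big\{1,\sqrt{\tfrac{\log 2T}m}\Big\}\Big(\frac1{\sqrt T}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon T}\Big)\right).$$
*If $\Theta$ is a ball, $V\le D/2$ and $\delta\le\varepsilon^2/(dm)$, then every such method has worst-case risk*
$$\Omega\left(\frac{GV}{\sqrt m}+\frac{GD}{\sqrt m}\min\Big\{1,\frac1{\sqrt T}+\frac{\sqrt d}{\varepsilon T}\Big\}\right).$$

## 4 Conclusions

We have determined the minimax transfer risk of convex meta-learning under task-global zCDP. One message per task suffices, and privacy divides the number of tasks by $1+d/(\rho m)$. Two questions remain open. Under $(\varepsilon,\delta)$-DP, our upper and lower bounds differ by a factor of up to $\log(1/\delta)$ in the effective number of tasks. Also, the fast rate of Theorem 3.1(b) requires tuning, whereas part (a) does not.

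## References

- M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374, 2024.
- H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.
- A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
- R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
- A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, Z. S. Wu. Personalization improves privacy-accuracy tradeoffs in federated learning. ICML, 2022.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
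- T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
- S. Chen, Q. Zheng, Q. Long, W. J. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? JMLR, 2023.
- G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.
- G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
- C. Gao, A. Lowy, X. Zhou, S. J. Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690, 2024.
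- M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.
- D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021.
- J. Li, M. Khodak, S. Caldas, A. Talwalkar. Differentially private meta-learning. ICLR, 2020. arXiv:1909.05830.
- M. Li, Y. Tian, Y. Feng, Y. Yu. Federated transfer learning with differential privacy. arXiv:2403.11343, 2024.
- Z. Liu, S. Hu, Z. S. Wu, V. Smith. On privacy and personalization in cross-silo federated learning. NeurIPS, 2022.
- A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR, 2023.
- H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. COLT, 2014.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
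- G. Xue, Z. Lin, Y. Yu. Optimal estimation in private distributed functional data analysis. arXiv:2412.06582, 2024.
- X. Zhou, R. Bassily. Task-level differentially private meta learning. NeurIPS, 2022.

## Appendix A: Proofs of Learning Guarantees

**Setting A.1.** We work under (2) and (3). Each loss has a convex $G$-Lipschitz extension to $\mathbb R^d$,
$$\tilde\ell(x)=\min_{u\in\Theta}\{\ell(u)+G\|x-u\|\},$$
and OGD uses its subgradients. Define
$$H(\phi,\lambda)=\mathbb E_{\mathcal P}\min_{u\in\Theta}\Big\{\ell_{\mathcal P}(u)-\ell_{\mathcal P}(\theta_{\mathcal P})+\frac\lambda2\|u-\phi\|^2\Big\},\qquad F(\phi,\lambda)=H(\phi,\lambda)+\frac{\sigma^2}{2\lambda}.$$
If $x^+$ is the projection of $x-\gamma v$ onto a closed convex set containing $u$, then
$$\langle v,x-u\rangle\le\frac{\|x-u\|^2-\|x^+-u\|^2}{2\gamma}+\frac\gamma2\|v\|^2.\tag{4}$$
Note also that $\mathbb E\|\xi_t\|^2=d\tau^2=4(\kappa-1)\sigma^2$.

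The first lemma is the standard stability argument (Bousquet and Elisseeff, 2002).

**Lemma A.1.** *Fix $\phi\in\Theta$ and $\lambda>0$. Let $S$ contain $n$ losses, and let $\bar\theta=\operatorname{prox}(S,\phi,\lambda)$ and $g=\lambda(\phi-\bar\theta)$. Replacing one loss changes $g$ by at most $2G/n$. If $S\sim\mathcal P^n$, then for every fixed $u\in\Theta$,*
$$\mathbb E\,\ell_{\mathcal P}(\bar\theta)-\ell_{\mathcal P}(u)\le\mathbb E\langle g,\bar\theta-u\rangle+\frac{2G^2}{\lambda n}.$$

*Proof.* Optimality gives $\hat\ell_S(\bar\theta)-\hat\ell_S(u)\le\langle g,\bar\theta-u\rangle$ for all $u\in\Theta$. Let $S'$ be a neighbor of $S$ with solution $\bar\theta'$. Add this inequality for $S$ at $u=\bar\theta'$ to the one for $S'$ at $u=\bar\theta$. Since $\hat\ell_S-\hat\ell_{S'}$ is $2G/n$-Lipschitz, we get $\lambda\|\bar\theta-\bar\theta'\|^2\le\frac{2G}n\|\bar\theta-\bar\theta'\|$. This is the first claim.

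Thus replacing a record changes the value of any loss at $\bar\theta$ by at most $2G^2/(\lambda n)$. Exchanging each record with an independent copy gives $\mathbb E\,\ell_{\mathcal P}(\bar\theta)\le\mathbb E\,\hat\ell_S(\bar\theta)+2G^2/(\lambda n)$. Now take expectations in the optimality inequality. ∎

**Lemma A.2.** *In Setting A.1:*

1. *Averaged OGD from $\phi$ with step size $1/(\lambda m)$ has excess transfer risk at most $F(\phi,\lambda)$.*
2. *$F$ is jointly convex in $(\phi,1/\lambda)$.*
3. *$H(\phi^*,\lambda)\le\frac12\min\{\lambda,\beta\}V^2$.*
4. *If $\lambda\ge\alpha$, then $F(\phi,\lambda)\ge\frac\alpha4\|\phi-\phi^*\|^2$.*

*Proof.* For item 1, summing (4) bounds the average regret against $u$ by $\frac\lambda2\|u-\phi\|^2+\frac{\sigma^2}{2\lambda}$. Given $\mathcal P$, each iterate is independent of the loss it incurs. Take expectations, apply Jensen's inequality and minimize over $u$.

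Item 2 holds because $\|u-\phi\|^2/y$ is jointly convex in $(u,\phi,y)$ for $y>0$, and partial minimization preserves convexity.

For item 3, take $u=\theta_{\mathcal P}$ or $u=\phi^*$.

For item 4, the expression minimized in $H$ is at least $\frac\alpha2(\|u-\theta_{\mathcal P}\|^2+\|u-\phi\|^2)\ge\frac\alpha4\|\phi-\theta_{\mathcal P}\|^2$. Apply Jensen's inequality. ∎

By items 1 and 2, the risk of either algorithm is at most the corresponding average of $F_t:=\mathbb E\,F(\phi_t,\lambda_t)$.

**Lemma A.3.** *Fix $\phi\in\Theta$ and $\lambda,\mu>0$. Draw $\mathcal P\sim\mathcal Q$ and $S\sim\mathcal P^m$, and define $g$ as in Lemma A.1. Then*
$$F(\phi,\lambda)\le\min\Big\{\mu,\frac\beta2\Big\}V^2+\mathbb E\langle g,\phi-\phi^*\rangle+\Big(\frac1{4\mu}-\frac1{2\lambda}\Big)\mathbb E\|g\|^2+\frac{5\sigma^2}{2\lambda}.$$

*Proof.* Substituting $u=\bar\theta$ in the definition of $H$ gives
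$$F(\phi,\lambda)\le\mathbb E\big[\ell_{\mathcal P}(\bar\theta)-\ell_{\mathcal P}(\theta_{\mathcal P})\big]+\frac{\mathbb E\|g\|^2+\sigma^2}{2\lambda}.$$
Let $u_{\mathcal P}$ attain the minimum in $H(\phi^*,2\mu)$. Since $\bar\theta=\phi-g/\lambda$, Young's inequality gives
$$\langle g,\bar\theta-u_{\mathcal P}\rangle\le\langle g,\phi-\phi^*\rangle-\frac{\|g\|^2}\lambda+\frac{\|g\|^2}{4\mu}+\mu\|\phi^*-u_{\mathcal P}\|^2.$$
Apply Lemma A.1 with $u=u_{\mathcal P}$, conditionally on $\mathcal P$. The terms involving $u_{\mathcal P}$ average to $H(\phi^*,2\mu)$, which Lemma A.2(3) bounds. ∎

**Lemma A.4.** *The warm start of Algorithm 2 satisfies $\mathbb E\|\phi_2-\phi^*\|^2\le2V^2+O(\kappa\sigma^2/\alpha^2)$.*

*Proof.* Condition on $\mathcal P=\mathcal P_1$ and let $b_j=\mathbb E\|z_j-\theta_{\mathcal P}\|^2$. In step $j$,
$$\langle g,\bar\theta-\theta_{\mathcal P}\rangle\le\frac{\lambda_0}2\big(\|z_j-\theta_{\mathcal P}\|^2-\|\bar\theta-\theta_{\mathcal P}\|^2\big).$$
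The block $B_j$ is independent of $z_j$. So Lemma A.1, (3) and $\alpha=7\lambda_0$ give
$$4\lambda_0\,\mathbb E\|\bar\theta-\theta_{\mathcal P}\|^2\le\frac{\lambda_0}2b_j+\frac{2G^2}{\lambda_02^j}.$$
After adding noise and projecting,
$$b_{j+1}\le\frac{b_j}8+e_j,\qquad e_j=\frac{G^2}{\lambda_0^2}\Big(\frac1{2^{j+1}}+\frac{2d}{\rho4^j}\Big).$$
The Lipschitz condition and (3) give $b_0\le4G^2/\alpha^2\le e_0$. Since $e_{j-1}\le4e_j$, induction gives $b_{j+1}\le2e_j$. Maximality of $J$ gives $2^J>m/4$, so $b_{J+1}=O(\kappa\sigma^2/\alpha^2)$. The claim follows from (2). ∎

**Proof of Theorem 3.1(a).** If $N\le1$, then $\hat\lambda=\sigma/D$ and $F(\hat\phi,\hat\lambda)\le\sigma D$. So assume $N>1$. Fix $\mu\in[\lambda_-,\lambda_+]$ and let
$$X=\sum_t\mathbb E\|g_t\|^2,\qquad r_t=\frac{\|g_t\|^2-5\sigma^2}{\lambda_t}.$$
Task $t$ is independent of $(\phi_t,\lambda_t)$, so Lemma A.3 applies. Rearranged, it reads
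$$F_t\le\min\Big\{\mu,\frac\beta2\Big\}V^2+\mathbb E\langle g_t,\phi_t-\phi^*\rangle+\frac{\mathbb E[r_t(\lambda_t-\mu)]}{2\mu}-\frac{\mathbb E\|g_t\|^2}{4\mu}+\frac{5\sigma^2}{2\mu}.\tag{5}$$

Sum (4) for the update of $\phi$. The noise is centered and independent of $(g_t,\phi_t)$, so
$$\sum_t\mathbb E\langle g_t,\phi_t-\phi^*\rangle\le2\kappa\lambda_+D^2+\frac{X+4T\kappa\sigma^2}{8\kappa\lambda_+}\le\frac{5T\sigma D}{2\sqrt N}+\frac X{8\mu}.\tag{6}$$

The update of $\lambda$ uses the direction $r_t+2D\zeta_t$. From $\|g_t\|\le\lambda_tD$ and $\lambda_t\ge\sigma/D$ we get $r_t^2\le D^2(\|g_t\|^2+25\sigma^2)$. The noise has variance at most $16(\kappa-1)\sigma^2D^2$. Summing (4), and using $|\lambda_1-\mu|\le\mu$, gives
$$\sum_t\mathbb E[r_t(\lambda_t-\mu)]\le\kappa D^2\mu^2+\frac X4+\frac{25}4T\sigma^2.\tag{7}$$

Insert (6) and (7) into the sum of (5). The coefficient of $X$ is $\frac1{8\mu}+\frac1{8\mu}-\frac1{4\mu}=0$. Since $\kappa D^2\mu/T\le\sigma D/\sqrt N$, we obtain
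$$\mathcal E\le\min\Big\{\mu,\frac\beta2\Big\}V^2+\frac{6\sigma^2}\mu+\frac{3\sigma D}{\sqrt N}.$$
Taking $\mu=\lambda_+$ gives $\beta V^2/2+9\sigma D/\sqrt N$. Taking $\mu=\min\{\lambda_+,2\sigma/V\}$, which is at least $\lambda_-$ because $V\le D$, gives $5\sigma V+9\sigma D/\sqrt N$. ∎

**Proof of Theorem 3.1(b).** If the algorithm lowers $\alpha$ to $\sigma/V$, then (3) still holds. The new value of $\sigma^2/(\alpha N)$ is then at most $\sigma V$, which in this case equals $\min\{\sigma V,\beta V^2\}$. So we may assume $\alpha\le\sigma/V\le\Lambda$. Note that $N>1$ implies $T\ge2$.

Let $a_t=\mathbb E\|\phi_t-\phi^*\|^2$ and $E_0=\min\{\Lambda,\beta\}V^2+3\sigma^2/\Lambda$. The choice of $\Lambda$ gives
$$\alpha V^2\le E_0\le4\min\{\sigma V,\beta V^2\}.$$
The schedule satisfies $\alpha\le\lambda_t\le1/(2\gamma_t)$ and $1/\lambda_t\le1/\Lambda+2\kappa\gamma_t$.

Apply Lemma A.3 with $\mu=\lambda_t$, and then (4). The coefficient of $\mathbb E\|g_t\|^2$ is $\frac{\gamma_t}2-\frac1{4\lambda_t}\le0$, so
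$$F_t\le E_0+\frac{\alpha(t+14)}{16}(a_t-a_{t+1})+7\kappa\gamma_t\sigma^2.$$
By Lemma A.2(4), $F_t/2\ge\alpha a_t/8$. Subtracting this and multiplying by $t+13$ gives
$$\frac{t+13}2F_t\le(t+13)E_0+\frac\alpha{16}\Big[(t+12)(t+13)a_t-(t+13)(t+14)a_{t+1}\Big]+\frac{56\kappa\sigma^2}\alpha.$$
The brackets telescope, and $\sum_{t=2}^T(t+13)\ge T^2/2$. Hence
$$\mathcal E\le2E_0+\frac{56\alpha a_2}{T^2}+\frac{224\kappa\sigma^2}{\alpha T}.$$
By Lemma A.4, the middle term is $O(E_0+\kappa\sigma^2/(\alpha T))$. ∎

## Appendix B: Proof of the Minimax Rate

**Setting B.1.** For $p\in[-\frac12,\frac12]^d$, a record is a vector $x\in\{\pm1\}^d$ with independent coordinates and mean $p$. Its score has coordinates $s_j(x)=(x_j-p_j)/(1-p_j^2)$. These are independent and centered, are bounded by 2 in absolute value, and have range at most $8/3$. The score of a block of $k$ independent records is the sum of their scores. It satisfies
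$$\|s\|^2\le4k^2d,\qquad\mathbb E_p\,ss^\top\preceq2kI,\qquad\log\mathbb E_p\,e^{\langle w,s\rangle}\le k\|w\|^2,$$
the last by Hoeffding's lemma.

The next two lemmas are versions of the tracing argument (Dwork et al., 2015) and of the van Trees argument used by Cai et al. (2024).

**Lemma B.1.** *Let $Y$ be computed from a block $Z$ of $k$ records and from other data independent of $Z$. If $Y$ is $\rho$-zCDP under replacement of $Z$, then*
$$\mathbb E_p\big\|\mathbb E_p[s(Z)\mid Y]\big\|^2\le4k\rho.$$
*If $Y$ is instead $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, this holds with $\rho=\varepsilon^2+4kd\delta$.*

*Proof.* By Jensen's inequality we may condition on the other data. Write $v(Y)=\mathbb E_p[s(Z)\mid Y]$ and $A=\mathbb E_p\|v(Y)\|^2$.

Under zCDP, the output laws for any two values of $Z$ have KL divergence at most $\rho$. By convexity, the mutual information $I(Z;Y)$ is at most $\rho$. The variational formula for KL divergence gives
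$$\langle w,v(Y)\rangle\le\mathrm{KL}(P_{Z\mid Y}\,\|\,P_Z)+k\|w\|^2\qquad\text{for all }w.$$
Taking $w=v(Y)/(2k)$ and averaging gives $A\le4k\rho$.

Under approximate DP, let $Y'$ be the output on an independent copy of $Z$. Set $W=\langle v(Y),s(Z)\rangle$ and $W'=\langle v(Y'),s(Z)\rangle$. Both are bounded in absolute value by $B=4k^2d$. Moreover $\mathbb EW=A$, $\mathbb EW'=0$ and $\mathbb E|W'|\le\sqrt{2kA}$. Applying DP conditionally on both blocks, the positive and negative parts satisfy
$$\mathbb EW_+\le e^\varepsilon\,\mathbb EW'_++\delta B,\qquad\mathbb EW_-\ge e^{-\varepsilon}\,\mathbb EW'_--\delta B.$$
Thus $A\le\sinh(\varepsilon)\sqrt{2kA}+2\delta B$. It follows that $A\le2k\sinh^2\varepsilon+4\delta B\le4k(\varepsilon^2+4kd\delta)$. ∎

**Lemma B.2.** *Let $p$ be uniform on $[-b,b]^d$, where $b\le\frac12$. Let $Y$ be a randomized function of finitely many independent records with mean $p$ and total score $s$. Suppose that*
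$$\mathbb E_p\big\|\mathbb E_p[s\mid Y]\big\|^2\le6dn\qquad\text{for all }p.\tag{8}$$
*Then $\bar p=\mathbb E[p\mid Y]$ satisfies $\mathbb E\|\bar p\|^2\le\frac32b^4dn$.*

*Proof.* The function $p\mapsto\mathbb E_p\,\bar p_j$ is a polynomial, and its derivative in $p_j$ is $\mathbb E_p[\bar p_j\,\mathbb E_p[s_j\mid Y]]$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E\|\bar p\|^2=\mathbb E\langle p,\bar p\rangle=\sum_j\mathbb E\Big[\frac{b^2-p_j^2}2\,\partial_j\mathbb E_p\,\bar p_j\Big]\le\frac{b^2}2\sqrt{6dn\,\mathbb E\|\bar p\|^2}.\qquad∎$$

**Lemma B.3.** *Let $\Theta$ be the ball of radius $D/2$ about the origin. Suppose $\alpha D\le G$, $\beta>0$, $0<R\le D/2$ and $n\ge1$. There are $b\le\frac12$ and tasks $\mathcal P_p$, $p\in[-b,b]^d$, with records as in Setting B.1, that satisfy (3) and $\|\theta_{\mathcal P_p}\|\le R$ and have the following property. For uniform $p$, any $\hat\theta$ computed from an observation $Y$ satisfying (8) has expected excess risk $\Omega(\Psi(R,n))$ on $\mathcal P_p$.*

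*Proof.* Let $\lambda$ be the point of $[\alpha,\beta]$ nearest to $G/(R\sqrt n)$, and let $b=\min\{\frac1{3\sqrt n},\frac{4\lambda R}G\}$. Assign to the record $x$ the loss
$$\ell_x(\theta)=h(\theta)-\frac G{4\sqrt d}\langle x,\theta\rangle,\qquad h(\theta)=\frac\alpha2\|\theta\|^2+(\lambda-\alpha)\int_0^{\|\theta\|}\min\Big\{r,\frac G{4\lambda}\Big\}\,dr.$$
This loss is $\alpha$-strongly convex and $\lambda$-smooth. Its gradient on $\Theta$ has norm at most $\alpha D/2+G/4+G/4\le G$.

The population risk is $\ell_p$, given by the same formula with $p$ in place of $x$. Since $h(\theta)=\frac\lambda2\|\theta\|^2$ for $\|\theta\|\le G/(4\lambda)$, the function $\ell_p$ is stationary at $Gp/(4\lambda\sqrt d)$. This point has norm at most $R$. Hence (3) holds, and $\min\ell_p=-G^2\|p\|^2/(32\lambda d)$.

The risk is affine in $p$, so $\mathbb E[\ell_p(\hat\theta)\mid Y]\ge\min\ell_{\bar p}$. We have $\mathbb E\|p\|^2=db^2/3$, and Lemma B.2 gives $\mathbb E\|\bar p\|^2\le db^2/6$. The expected excess risk is therefore at least
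$$\frac{G^2b^2}{192\lambda}\ge\frac1{1728}\min\Big\{\frac{G^2}{\lambda n},\lambda R^2\Big\}\ge\frac{\Psi(R,n)}{1728}.\qquad∎$$

**Proof of Theorem 3.2, lower bound.** We may assume $\beta>0$, and it suffices to prove the two terms separately. Let $Y$ consist of the transcript $\mathcal T$ and the test sample $S_0$.

*The term $\Psi(V,m)$.* Assume $V>0$, and apply Lemma B.3 with $R=V$ and $n=m$. Let $\mathcal Q$ be the law of $\mathcal P_p$ for uniform $p$, so that (2) holds. The transcript is independent of the test task, and $\mathbb E_p\|s(S_0)\|^2\le2dm$. Thus (8) holds.

*The term $\Psi(D,m(1+N))$.* Apply Lemma B.3 with $R=D/2$ and $n=m(1+N)$. Draw $p$ once and let $\mathcal Q$ be the point mass at $\mathcal P_p$, which has variance zero. It remains to verify (8).

Fix $p$. The parties' pairs of data and coins start out independent. Given the earlier messages, conditioning on a new message changes the law of only its sender's pair. By induction, $S_1,\dots,S_T$ are independent given $\mathcal T$. With $v_t=\mathbb E_p[s(S_t)\mid\mathcal T]$, it follows that for $t\ne t'$
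$$\mathbb E_p\langle v_t,v_{t'}\rangle=\mathbb E_p\langle s(S_t),s(S_{t'})\rangle=0.$$
Jensen's inequality gives $\mathbb E_p\|v_t\|^2\le2dm$. Lemma B.1 with $k=1$, together with the triangle inequality in $L^2$, gives $\mathbb E_p\|v_t\|^2\le4\rho m^2$. Since $S_0$ is independent of $\mathcal T$,
$$\mathbb E_p\big\|\mathbb E_p[s\mid Y]\big\|^2\le2dm\Big(1+T\min\Big\{1,\frac2{\kappa-1}\Big\}\Big)\le6dm(1+N).$$
For approximate DP with $\delta\le\varepsilon^2/d$, Lemma B.1 gives the same bound with $\rho=5\varepsilon^2$. ∎

**Proof of Theorem 3.2, upper bound.** We first check that the test task alone achieves $O(\Psi(D,m))$. Any point has excess risk at most $\beta D^2/2$, and OGD achieves $\sigma D$.

If $\alpha>0$, run OGD with step sizes $4/(\alpha(i+1))$. Let $e_i$ be the expected excess risk of iterate $i$, and let $b_i$ be its expected squared distance to $\theta_{\mathcal P}$. Then (4) and $e_i\ge\alpha b_i/2$ give
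$$\frac i2\,e_i\le\frac\alpha8\big[(i-1)i\,b_i-i(i+1)b_{i+1}\big]+\frac{2G^2}\alpha.$$
So the average of the iterates with weights proportional to $i$ has excess risk at most $8\sigma^2/\alpha$.

This proves the bound if $N\le1$, if $\Psi(V,m)=\sigma^2/\alpha$, or if $\Psi(D,m(1+N))=\beta D^2$. In every other case,
$$\Psi(V,m)=\min\{\sigma V,\beta V^2\},\qquad\Psi(D,m(1+N))\ge\frac12\min\Big\{\frac{\sigma D}{\sqrt N},\frac{\sigma^2}{\alpha N}\Big\},$$
and Theorem 3.1 applies. ∎

## Appendix C: Proof of the Task-Level Guarantee

We use two published results.

**Fact C.1** (McMahan and Orabona, 2014, the known-horizon normal-potential algorithm; see their Table 1, row F). For $m$ rounds of online linear optimization on $\mathbb R^d$ with gradients of norm at most 1, there is an algorithm whose regret against every $u$ is $O\big((1+\|u\|)\sqrt{m\log(2+\|u\|)}\big)$.

**Fact C.2** (Bassily et al., 2019). Let $\varepsilon\le1$ and $0<\delta\le1/T^2$. Given $T$ i.i.d. convex $K$-Lipschitz losses on $\Theta$, there is an $(\varepsilon,\delta)$-DP algorithm with expected excess population risk $O\big(KD\big(1/\sqrt T+\sqrt{d\log(1/\delta)}/(\varepsilon T)\big)\big)$.

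**Proof of Theorem 3.3.** The idea is to choose a test-time learner whose regret bound has a small Lipschitz constant in the initialization. Let
$$R=V+\frac D{\sqrt T},\qquad L=\sqrt{\log(2+\sqrt T)},\qquad\chi(x)=\int_0^x2\min\{y,L\}\,dy.$$
The function $\chi$ is convex, increasing and $2L$-Lipschitz, and $\min\{x^2,Lx\}\le\chi(x)\le x^2$. Treating $x\le1$ and $x\ge1$ separately gives
$$(1+x)\sqrt{\log(2+x)}\le4(1+\chi(x))\qquad\text{for }0\le x\le\sqrt T.$$

Given $\phi\in\Theta$, the test task runs the algorithm of Fact C.1 on the extensions $\tilde\ell$, in coordinates centered at $\phi$ and scaled by $R$. It outputs the average $\hat\theta$ of the projected iterates. Projection is non-expansive, so $\ell(\Pi x)\le\tilde\ell(x)$. Since $D/R\le\sqrt T$, the regret bound and online-to-batch conversion give, for a universal constant $c$,
$$\mathbb E\,\ell_{\mathcal P}(\hat\theta)\le c\sigma R+\mathbb E f_S(\phi),\qquad f_S(\phi):=\min_{u\in\Theta}\Big\{\hat\ell_S(u)+c\sigma R\,\chi\Big(\frac{\|u-\phi\|}R\Big)\Big\}.$$
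Taking $u=\theta_{\mathcal P}$ shows that $\mathbb Ef_S(\phi^*)\le\mathbb E\,\ell_{\mathcal P}(\theta_{\mathcal P})+c\sigma V^2/R$.

The function $f_S$ is convex and $2c\sigma L$-Lipschitz. It is also $G$-Lipschitz on $\Theta$. Indeed, if $u$ is optimal for $\phi$, then $u'=\Pi(u+\phi'-\phi)$ satisfies $\|u'-\phi'\|\le\|u-\phi\|$ and $\|u'-u\|\le\|\phi'-\phi\|$.

Apply Fact C.2 to $f_{S_1},\dots,f_{S_T}$ with $K=\min\{G,2c\sigma L\}$. Each of these losses corresponds to one whole task, so the output is task-level private. Its excess transfer risk is at most $c\sigma(R+V^2/R)$ plus the bound of Fact C.2. This proves the upper bound.

For the lower bound, take $\alpha=0$ and $\beta=\infty$, and use the two constructions from the proof of Theorem 3.2. The first gives $\Omega(\sigma V)$ without change. In the second, apply Lemma B.1 with $k=m$ and $\rho=5\varepsilon^2$. Jensen's inequality and the triangle inequality over tasks give
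$$\mathbb E_p\big\|\mathbb E_p[s\mid Y]\big\|^2\le2dm+\min\{2dmT,\ 20\varepsilon^2mT^2\}.$$
So (8) holds with $n=m(1+\min\{T,5\varepsilon^2T^2/d\})$, and Lemma B.3 gives the remaining term. ∎
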